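# Differentially Private Repeated Combinatorial Cloud Auctions with Optimal Welfare Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cloud providers sell a changing supply of virtual machines (VMs) to the same users many times, and an attacker can compare the outcomes. Existing private auctions spend their privacy budget on a single sale. In this paper, we determine the welfare that must be lost per auction when one budget covers all $T$ auctions. For $n$ users with arbitrary valuations and any fixed number $m$ of VM types, the optimal loss under $(\epsilon,\delta)$-joint differential privacy is
$$\epsilon^{-1}\min\{\sqrt T,\ (\epsilon n)^{(m-1)/(m+3)}\}$$
up to logarithmic factors. Auctions can therefore be repeated forever with a vanishing loss per user, but a loss polynomial in $n$ is unavoidable as soon as $m\ge2$. We also determine the optimal loss under pure privacy, and for single-minded users. Our mechanism, DPRA, works online and uses posted item prices. The lower bounds hold for every mechanism, even one that knows all supplies in advance.

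## 1 Introduction

A cloud provider's idle capacity changes from hour to hour, while its users' needs often stay the same. The same bids therefore enter many auctions. Ni et al. [1] showed by example how a buyer who compares two outcomes can learn about the other bids, and they proposed a differentially private combinatorial auction as a defense.

Their analysis, however, treats a single auction, as does the work on jointly private allocation [4]–[7]. Dividing the budget among $T$ auctions gives a loss of order $\sqrt T/\epsilon$ in each, so nothing is guaranteed after about $(\epsilon n)^2$ auctions. This leaves open the question raised by the attack: what does it cost to protect a bid for as long as it is used?

Two difficulties arise. First, the provider must know demand at all prices well enough never to oversell. Second, an arbitrary valuation contains too much information for general-purpose private data release to help.

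Our contributions are as follows.

- We design a Differentially Private Repeated Auction (DPRA) for arbitrary valuations. Its loss is bounded independently of $T$. The main tool is a cover of price space that adapts to the market, while the demand of *every possible user* varies little across its regions (Lemma 3).
- We improve DPRA for the single-minded users considered in [1].
- We prove matching lower bounds, by tracing users through the capacity that other users do not receive.

Theorems 2–5 give the following optimal losses, up to logarithmic factors.

| Users and privacy | Optimal loss per auction |
|---|---|
| Arbitrary, $\delta>0$ | $L_1=\epsilon^{-1}\min\{T^{1/2},\ (\epsilon n)^{\frac{m-1}{m+3}}\}$ |
| Arbitrary, $\delta=0$ | $L_2=\epsilon^{-1}\min\{T,\ (\epsilon n)^{\frac{m-1}{m+1}}\}$ |
| Single-minded, $\delta>0$ | $L_3=\epsilon^{-1}\min\{T^{\frac{m-1}{2m}},\ (\epsilon n)^{\frac{m-1}{m+3}},\ (\epsilon n)^{\frac{m-1}{2m}}\}$ |

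For example, with single-minded users and unlimited repetition, the exponents of $n$ for $m=1,2,3,4$ are $0,\ 1/5,\ 1/3,\ 3/8$.

Section 2 reviews related work and Section 3 gives the model. Section 4 presents DPRA, and Section 5 improves it. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 Related Work

McSherry and Talwar [2] introduced differential privacy to auctions. Ni et al. [1] apply the exponential mechanism to the revenue of a first-fit allocation. We do not build on that rule, because its sensitivity can exceed the bound stated there. A user taking the last $q$ instances of one type can block $q$ users who each want one instance of that type and $q$ of another.

Joint differential privacy is due to Kearns et al. [3]. Hsu et al. [4], [5] obtained it by publishing private prices. Huang and Zhu [6] found the nearly optimal supply requirement for one packing problem, and Chen and Chua [7] studied convex resource allocation. To our knowledge, no earlier work determines the loss under repetition.

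For counting queries over a universe $\mathcal X$, private multiplicative weights [8] has error about $\sqrt{n/\epsilon}\,\log^{1/4}|\mathcal X|$. For arbitrary valuations, $\log|\mathcal X|$ grows polynomially with the bundle sizes. The exponent $(m-1)/(2m)$ is known from private halfspace counting on a public point set [9], and [10] treats average error on small databases.

Several techniques below have earlier sources. Our regions are a version of the Macbeath regions used to approximate convex bodies [11], and their analysis uses the mean map behind the entropic barrier [12]. Cutting planes with aggregate demand queries appear in [13]. Section 5 uses the reweighting method of Chazelle and Welzl [14] and the relative-error data release of Ghazi et al. [15]. Section 6 uses fingerprinting [16] and tests with vanishing moments, in the spirit of [17].

## 3 Technical Preliminaries

### 3.1 Cloud Auction Model

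There are $m$ VM types and $n$ users. A bundle is a vector in $\{0,\dots,q\}^m$. User $j$ submits, once, a valuation $v_j$ from bundles to $[0,1]$ with $v_j(0)=0$. A *single-minded* bid $(v,k)$ has value $v$ for bundles containing $k$, and value zero otherwise.

There are $T$ auctions, and $T=\infty$ is allowed. In auction $t$, a supply $K^t\in\mathbb Z_{\ge0}^m$ is announced and each user receives a bundle $x_j$. The allocation is *feasible* if $\sum_jx_j\le K^t$. Its *welfare* is $\sum_jv_j(x_j)$, and $\mathrm{OPT}(K^t)$ is the largest feasible welfare.

**Definition 1 (Loss).** A mechanism has loss $L$ if, for all bids and supplies, with probability at least $1-\beta$ every auction is feasible and has welfare at least $\mathrm{OPT}(K^t)-L$.

Throughout, $m$ is fixed, $\epsilon\le1$ and $\epsilon n\ge10$. Positive constants $c,C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $m$. The notation $\tilde O$ also hides powers of $\log(nq/(\beta\delta))$, with $\delta$ omitted when it is zero. We write $|\cdot|$ for the Euclidean norm and $\circ$ for the coordinatewise product.

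### 3.2 Attack Model

An attacker targeting user $j$ knows all other bids. It sees every public message and every other user's bundles and payments, and it chooses each supply after seeing the earlier outcomes.

**Definition 2 (Joint differential privacy).** A mechanism is $(\epsilon,\delta)$-jointly private if, for every user $j$, every attacker, every two bids $b,b'$ of $j$, and every set $Y$ of attacker views,
$$\Pr_b[Y]\le e^\epsilon\Pr_{b'}[Y]+\delta .$$

This holds whenever the public messages are differentially private and each user's outcome depends only on those messages and her own bid. This is the billboard lemma of [4].

### 3.3 Mechanism Design Concepts and Tools

At prices $p\ge0$, user $j$ demands a bundle $x_j(p)$ maximizing $v_j(x)-\langle p,x\rangle$, with fixed tie-breaking. Let $u_j(p)\in[0,1]$ be the maximum. Note that $\langle p,x_j(p)\rangle\le1$. Every allocation satisfies
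$$\langle p,K\rangle+\sum_ju_j(p)-\sum_jv_j(x_j)=\sum_j\big[u_j(p)-v_j(x_j)+\langle p,x_j\rangle\big]+\Big\langle p,K-\sum_jx_j\Big\rangle. \tag{1}$$
We call the bracket the *regret* of user $j$. It is nonnegative. Hence $\langle p,K\rangle+\sum_ju_j(p)$ bounds the *fractional optimum*, the best expected welfare of lotteries that are feasible in expectation.

The next lemma is a standard form of individual privacy accounting [18].

**Lemma 1 (Noisy sums).** Suppose an algorithm adaptively chooses $\mathrm{poly}(nq)$ functions $f_t(j,b)\in[-1,1]$ and publishes noisy values of $\sum_jf_t(j,b_j)$, where $b_j$ is the bid of $j$. Suppose it has *load* $S$, meaning that $\sum_t|f_t(j,b)|\le S$ for every user, possible bid and transcript. Then it can be made $(\epsilon,\delta)$-private with all errors $\tilde O(\sqrt S/\epsilon)$, or $(\epsilon,0)$-private with all errors $\tilde O(S/\epsilon)$, with probability $1-\beta$.

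*Proof.* For $\delta=0$, use Laplace noise of scale $2S/\epsilon$ and multiply the density ratios.

Otherwise assume $\delta\le1/2$, put $\lambda=2\ln(1/\delta)/\epsilon$, and use Gaussian noise with deviation $\sigma=4\lambda\sqrt S$. Changing one bid shifts sum $t$ by some $e_t$, with $\sum_te_t^2\le4S$. The log-likelihood ratio $\ell_t$ of that step satisfies
$$\mathbb E\big[\exp\big(\lambda\ell_t-\lambda(\lambda+1)e_t^2/(2\sigma^2)\big)\mid\text{past}\big]=1 .$$
Thus $\mathbb Ee^{\lambda\sum\ell_t}\le e^{1/4}$, and Markov's inequality gives $\Pr[\sum\ell_t>\epsilon]\le\delta$. In both cases the error bound is a union bound. ∎

We use three published facts.

- **F1** [19]. A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.
- **F2** [20, Theorem 5.14]. A log-concave density $f$ on $\mathbb R^m$ with mean zero and identity covariance satisfies $f(y)\ge2^{-9m|y|}f(0)$ for $|y|\le1/9$.
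- **F3** [21]. Under any probability measure, a set family of VC dimension at most $m$ whose pairwise symmetric differences have measure at least $\rho$ has $O(\rho^{-m})$ members.

## 4 Differentially Private Repeated Auction (DPRA)

### 4.1 Design Rationales

The first challenge is to obtain feasible integral allocations from noisy information. We always overestimate demand and underestimate welfare. A linear program then assigns prices to blocks of users, and we subdivide the few blocks that it treats fractionally.

The second challenge is to stop spending privacy. The convex function $\sum_ju_j$ can be approximated within $nh^2$ by about $h^{-m}$ tangent planes. Measuring these separately has load $h^{-m}$. We measure differences between nearby planes instead, and prove that the load falls to about $h^{1-m}$. Balancing $nh^2$ against $h^{(1-m)/2}/\epsilon$ gives the optimal exponent.

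### 4.2 Detailed Design

Pad $n$ to a power of two with zero bids. A *block* is a dyadic interval of user indices, so each user lies in $H=\log_2n+1$ blocks. Let
$$\mathcal B=[p_-,\,2Hn+1]^m,\qquad p_-=\frac1{m(nq+1)} .$$

**Definition 3 (Offer).** An *offer* to block $I$ is a triple $(p',\hat w,\hat d)$. It is *safe* if
$$\hat w\le\sum_{j\in I}v_j(x_j(p'))\quad\text{and}\quad\hat d\ge\sum_{j\in I}x_j(p').$$
An *$\alpha$-oracle* answers a query $(I,p)$, where $p\in\mathcal B$, with a safe offer satisfying
$$\hat w-\langle p,\hat d\rangle\ge\sum_{j\in I}u_j(p)-\alpha .$$

We clip $\hat d$ to $[0,nq]^m$, which preserves both properties. The *empty offer* sells nothing and has $\hat w=0$, $\hat d=0$.

**(1) Allocation from Offers.** In each auction, cap the supply of each type at $nq$, which does not change OPT. Call the result $K'$. Make the block of all users active, and repeat the following steps $H$ times.

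*(a) Price search.* Add $1/(2H)$ to each coordinate of $K'$. Start with the polytope $\mathcal B$. Query every active block at the centroid $p$ of the polytope, and form the affine function
$$\ell_p(y)=\langle y,K'\rangle+\sum_{I\text{ active}}(\hat w_I-\langle y,\hat d_I\rangle).$$
Discard the points with $\ell_p(y)>\ell_p(p)$. Do this $C\log(nq)$ times, stopping early if $\ell_p$ is constant.

*(b) Offer selection.* Let each active block choose a convex combination of its offers and the empty offer. Maximize total $\hat w$ subject to total $\hat d\le K'$, and take a basic optimal solution.

*(c) Sale.* Each block that uses a single offer becomes inactive. Its users buy their demanded bundles at that offer's prices, and its $\hat d$ is subtracted from $K'$. Each other active block is replaced by its two halves. In the last repetition these other blocks are single users, and they receive nothing.

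**(2) Construction of Offers.** Suppose we know a block's welfare at $p'$, and its demand for each type $i$ multiplied by a scale $s_i\ge p_i/6$, all within $\nu$. Subtract $\nu$ from the welfare estimate. Add $\nu$ to each scaled demand and divide by $s_i$. This *adjusted offer* is safe, and
$$\hat w-\langle p,\hat d\rangle\ge\sum_{j\in I}\big[v_j(x_j(p'))-\langle p,x_j(p')\rangle\big]-O(\nu). \tag{2}$$

For small $T$, we measure each query directly, with $p'=s=p$. For large $T$, we publish a *catalog* of offers before the first auction, as follows.

Given a convex 1-Lipschitz function $F$ on $\mathbb R^m$ and $h\in(0,1]$, define
$$M(\pi)=\{z:\ F(\pi+z)+F(\pi-z)-2F(\pi)+|z|^2\le h^2\}.$$
This is a symmetric convex body lying between the balls of radii $h^2/3$ and $h$. A *net* of a cube $Q\subseteq[1,8]^m$ is a maximal set of points $\pi\in Q$ for which the sets $\pi+M(\pi)/1700$ are disjoint. The *region* of a net point is $R_\pi=\pi+M(\pi)/100$.

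We treat separately each block $I$ and each vector $s$ of powers of two such that $s\circ[3,6]^m$ meets $\mathcal B$. There are $\tilde O(1)$ such vectors. For $\pi\in[1,8]^m$, put
$$a_j(\pi)=\big(v_j(x_j(s\circ\pi)),\ s\circ x_j(s\circ\pi)\big)\in[0,1]^{m+1}.$$
Let $h_l=2^{-l}$, $Q_l=[3-2h_l,\,6+2h_l]^m$ and $F_0=0$. For $l=0,\dots,l^*$, perform three steps.

*(a) Cover.* Take a net $P_l$ of $Q_{l+1}$ for $(F_l,h_l)$.

*(b) Measure.* For each $\pi\in P_l$, estimate $\sum_{j\in I}a_j(\pi)$. If $l=0$, publish a noisy sum. Otherwise choose a parent $\pi^-\in P_{l-1}$ whose region contains $\pi$, publish a noisy value of $\sum_{j\in I}(a_j(\pi)-a_j(\pi^-))$, and add the parent's estimate. Call the result $(\tilde w_\pi,\tilde d_\pi)$.

*(c) Refine.* With $\Pi$ the projection onto the unit ball, set
$$F_{l+1}(y)=\max_{\pi\in P_l}\big[\tilde w_\pi/n-\langle\Pi(\tilde d_\pi/n),y\rangle\big].$$
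Abort, and use only empty offers, unless $|F_{l+1}-F_l|\le5h_{l+1}^2$ on $Q_{l+1}$.

To answer $p=s\circ y$ with $y\in[3,6]^m$, find $\pi\in P_{l^*}$ with $y\in R_\pi$ and return the adjusted offer at $s\circ\pi$.

### 4.3 Analysis

**Theorem 1.** With an $\alpha$-oracle, every allocation is feasible and loses $O((\alpha+1)\log n)$ welfare. Each auction makes $O(\log(nq))$ queries per block.

*Proof.* Consider one repetition. Let $V$ be the fractional optimum of the active users for the increased supply $K'$. A basic solution has at most $m$ more nonzero variables than there are active blocks. So at most $m$ blocks are split, and at most $2m$ are ever active. By (1), each queried $p$ satisfies $\ell_p(p)\ge V-2m\alpha$.

The diameter of $\mathcal B$ and the slopes of all $\ell_p$ are $\mathrm{poly}(nq)$. Choose $\vartheta=1/\mathrm{poly}(nq)$ so that each $\ell_p$ varies by at most 1 on $y+\vartheta(\mathcal B-y)$, for every $y\in\mathcal B$. By F1, some point of this set is discarded, unless the search stops early. In either case,
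$$\max_p\ell_p(y)\ge V-2m\alpha-1\qquad\text{for all }y\in\mathcal B.$$

By duality, the value of the linear program is the minimum over $y\ge0$ of
$$\hat D(y)=\langle y,K'\rangle+\sum_{I\text{ active}}\ \max_{\text{offers}}\,(\hat w-\langle y,\hat d\rangle)\ \ge\ \max_p\ell_p(y).$$
A minimizer satisfies $y_i/(2H)\le\hat D(y)\le\hat D(0)\le n$. Adding $p_-$ to each coordinate moves it into $\mathcal B$ and increases $\hat D$ by at most 1. The value is therefore at least $V-2m\alpha-2$.

By safety, the combinations chosen for the split blocks form a fractional allocation that fits the remaining supply, and every offer yields at least its estimated welfare. So the welfare already secured, plus the remaining fractional optimum, drops by at most $2m\alpha+2$ per repetition. Rejecting the last users costs at most $m$.

Finally, total demand exceeds the supply by at most $H\cdot\frac1{2H}=\frac12$ in each coordinate. Both are integers, so the allocation is feasible. ∎

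**Lemma 2.** Nets have the following properties.

1. If $\pi'\in\pi+M(\pi)/16$, then $M(\pi)/4\subseteq M(\pi')\subseteq4M(\pi)$.
2. The regions cover $Q$.
3. For a symmetric convex body $W$ and a constant $c>0$, any translate of $W$ contains $O(1)$ net points with $M(\pi)\supseteq cW$.

*Proof.* Let $\varphi=F+|\cdot|^2/2$, and let $b(z)\ge0$ be the height of $\varphi(\pi+z)$ above a supporting plane at $\pi$. Then $M(\pi)=\{z:b(z)+b(-z)\le h^2\}$. By convexity, $b\le h^2/2$ on $M(\pi)/2$. So for $z,z'\in M(\pi)/4$,
$$b(z'+z)+b(z'-z)-2b(z')\le h^2 .$$
Thus $M(\pi)/4\subseteq M(\pi')$ whenever $\pi'\in\pi+M(\pi)/4$. Under the hypothesis of part 1 we then have $\pi\in\pi'+M(\pi')/4$, and exchanging the two points gives the other inclusion.

For $y\in Q$, maximality gives a net point $\pi$ such that $y+M(y)/1700$ meets $\pi+M(\pi)/1700$. Applying part 1 twice gives $M(y)\subseteq16M(\pi)$, so $y\in\pi+\frac{17}{1700}M(\pi)=R_\pi$.

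Part 3 follows by comparing volumes, since the sets $\pi+cW/1700$ are disjoint. ∎

The next lemma is the main step. In it, the function $u$ need not be related to the function $F$ that defines the net. We write $\partial u(R)$ for the set of subgradients of $u$ at points of $R$.

**Lemma 3.** For every net $P$ and every convex 1-Lipschitz function $u$ on $\mathbb R^m$,
$$\sum_{\pi\in P}\big(h+\operatorname{diam}\partial u(R_\pi)\big)=O(h^{1-m}).$$

*Proof.* For $y\in\mathbb R^m$, consider the log-concave density proportional to $\exp((\langle y,\cdot\rangle-\varphi)/h^2)$, where again $\varphi=F+|\cdot|^2/2$. Let $\mu(y)$ be its mean and $\Sigma_y$ its covariance. The Jacobian of $\mu$ is the positive definite matrix $\Sigma_y/h^2$, so $\mu$ is injective and locally invertible. Integration by parts gives $y=\mu(y)+\mathbb E\nabla F$. Hence $|y-\mu(y)|\le1$, so $\mu$ is proper and is a diffeomorphism of $\mathbb R^m$. Let $\gamma=\mu^{-1}$.

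Let $\|\cdot\|_\pi$ be the norm with unit ball $M(\pi)$, and put $\Sigma=\Sigma_{\gamma(\pi)}$. By F2, $|\Sigma^{-1/2}z|\le1/(13m)$ implies
$$\varphi(\pi+z)+\varphi(\pi-z)-2\varphi(\pi)\le h^2\,\frac{18\ln2}{13}\le h^2 ,$$
that is, $z\in M(\pi)$. Since $D\gamma(\pi)=h^2\Sigma^{-1}$, we get
$$\langle D\gamma(\pi)z,z\rangle\ge c_0h^2\|z\|_\pi^2,\qquad c_0=(13m)^{-2}. \tag{3}$$

Suppose $z=\pi'-\pi$ has $\tau=\|z\|_\pi>1/16$. By Lemma 2, $\|z\|_{\pi+tz}\ge\tau/4$ for $0\le t\le1/(16\tau)$. Integrating (3) along the segment and using $|z|\le h\tau$ gives
$$\langle\gamma(\pi')-\gamma(\pi),z\rangle\ge c_0h^2\tau/256\ge c_0h|z|/256 .$$
Subgradients are monotone. So for all $w\in\partial u(\pi)$ and $w'\in\partial u(\pi')$,
$$|(\gamma(\pi')+w')-(\gamma(\pi)+w)|\ge c_0h/256. \tag{4}$$

For a region $R$, define
$$Y_R=\{\gamma(\pi)+w:\ \pi\in R,\ w\in\partial u(\pi)\},$$
and let $Y_R^+$ be its open neighborhood of radius $c_0h/512$. All these neighborhoods lie in one ball of radius $O(1)$.

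We claim that each point lies in $O(1)$ of them. Fix a point of some $Y_R^+$, and a $\pi\in R$ witnessing its membership. By (4), any other region whose neighborhood contains that point meets $\pi+M(\pi)/16$. By Lemma 2(1), the net point $\pi''$ of such a region satisfies $M(\pi)/16\subseteq M(\pi'')\subseteq16M(\pi)$, and therefore lies in $\pi+M(\pi)$. Lemma 2(3) proves the claim. Consequently $\sum_R\operatorname{vol}Y_R^+=O(1)$.

Each $Y_R$ is connected, because $R$ is convex and $\gamma+\partial u$ is upper semicontinuous with nonempty compact convex values. Slicing perpendicular to a diameter of $Y_R$ gives
$$\operatorname{vol}Y_R^+\ge ch^{m-1}(h+\operatorname{diam}Y_R).$$
Hence $\sum_R(h+\operatorname{diam}Y_R)=O(h^{1-m})$. The case $u=0$ gives the same bound for $\sum_R\operatorname{diam}\gamma(R)$. The lemma follows from $\operatorname{diam}\partial u(R)\le\operatorname{diam}Y_R+\operatorname{diam}\gamma(R)$. ∎

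**Theorem 2.** For arbitrary valuations, DPRA is $(\epsilon,\delta)$-jointly private with loss $\tilde O(L_1)$. With Laplace noise, it is $(\epsilon,0)$-jointly private with loss $\tilde O(L_2)$.

*Proof.* Direct measurement has load $\tilde O(T)$, and is needed only when $T\le n^2$. Lemma 1, inequality (2) and Theorem 1 give the terms involving $T$. It remains to analyze the catalog.

Fix $I$ and $s$, and define
$$\bar u_j(\pi)=\max\{v_j(x)-\langle\pi,s\circ x\rangle:\ \langle s,x\rangle\le1\}.$$
This function is convex and 1-Lipschitz on $\mathbb R^m$. On $[1,8]^m$ it equals $u_j(s\circ\pi)$. If $a_j(\pi)=(w,d)$, then $y\mapsto w-\langle d,y\rangle$ supports it at $\pi$.

*Load.* We first show that each parent has $O(1)$ children, on every transcript. Write $M_l$ for the bodies at level $l$. Take $\pi\in Q_{l+1}$ and $z\in M_{l-1}(\pi)/2$. Then $\pi\pm z\in Q_l$. By convexity and the abort test, the expression defining $M_l(\pi)$ is at most $2h_l^2+20h_l^2$ at $z$. Hence $M_l(\pi)\supseteq M_{l-1}(\pi)/44$. A child $\pi$ of $\pi^-$ therefore has $M_l(\pi)\supseteq M_{l-1}(\pi^-)/176$, and Lemma 2(3) applies.

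Let $a_j(\pi)=(w,d)$ and $a_j(\pi^-)=(w^-,d^-)$. Optimality of the two bundles gives
$$\langle\pi,d-d^-\rangle\le w-w^-\le\langle\pi^-,d-d^-\rangle .$$
So $\|a_j(\pi)-a_j(\pi^-)\|_1=O(\operatorname{diam}\partial\bar u_j(R_{\pi^-}))$. Put $h=h_{l^*}$. Summing Lemma 3 over levels, scales and the $H$ blocks containing $j$ gives load $\tilde O(h^{1-m})$. The lemma also bounds each net by $O(h^{-m})$ points.

Each estimate adds at most $l^*+1$ noisy sums. By Lemma 1 the catalog is private, and with probability $1-\beta$ all estimates have coordinate errors at most
$$\nu=\tilde O(h^{(1-m)/2}/\epsilon)\ \text{ if }\delta>0,\qquad\nu=\tilde O(h^{1-m}/\epsilon)\ \text{ if }\delta=0 .$$
Choose the smallest dyadic $h\le1$ with $45m\nu\le nh^2$. If there is none, the claimed loss is at least $n$ and selling nothing suffices.

*Accuracy.* Let $U=\frac1n\sum_{j\in I}\bar u_j$. We show by induction that $|F_l-U|\le h_l^2$ on $Q_l$. This holds for $l=0$.

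For $\pi\in P_l$ and $z\in M_l(\pi)$, the points $\pi\pm z$ lie in $Q_l$, so
$$U(\pi+z)+U(\pi-z)-2U(\pi)\le5h_l^2 .$$
Thus the true supporting plane at $\pi$ is within $5h_l^2$ of $U$ on $\pi+M_l(\pi)$. By convexity it is within $h_l^2/20$ on $R_\pi$. Noise changes each plane by at most $9m\nu/n\le h_l^2/5$ on $[1,8]^m$. The regions cover $Q_{l+1}$, so $|F_{l+1}-U|\le h_l^2/4$ there. This completes the induction, and it shows that no abort occurs.

By (2), the catalog is an $O(nh^2)$-oracle for all prices simultaneously. Our choice of $h$ makes $nh^2$ equal to $\tilde O((\epsilon n)^{(m-1)/(m+3)}/\epsilon)$ if $\delta>0$, and $\tilde O((\epsilon n)^{(m-1)/(m+1)}/\epsilon)$ if $\delta=0$. Theorem 1 and the billboard lemma finish the proof. ∎

DPRA is also individually rational and approximately truthful. A truthful user gets her best bundle at the posted prices. The resulting utility lies in $[0,1]$, and the prices are differentially private. So a false bid gains at most $e^\epsilon-1+\delta$ per auction in expectation.

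## 5 Improvement of DPRA for Single-Minded Users

We assume $m\ge2$, since Theorem 2 already gives $\tilde O(1/\epsilon)$ for $m=1$. Round values down to multiples of $1/n$. This costs at most 1 in welfare and adds $1/n$ to the incentive bound. Bids now lie in a set $\mathcal X$ of size $\mathrm{poly}(nq)$.

The bids that buy at prices $p$ form the set
$$A_p=\{(v,k)\in\mathcal X:\ v\ge\langle k,p\rangle\}.$$
These sets have VC dimension at most $m$. Indeed, a linear dependence among $m+1$ bundles makes a combination of their surpluses independent of $p$, which excludes one sign pattern.

Call $v$ and the functions $\min(1,sk_i)$ *features*, where $s$ ranges over the powers of two in $[p_-/2,\,2Hn+1]$. On $A_p$ we have $sk_i\le1$ whenever $s\le p_i$. By (2), estimating every feature's sum over a block's bids in $A_p$ within $\nu$ gives an $O(\nu)$-oracle. We run the constructions below on each block, which costs a factor $H$ in load or privacy budget.

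### 5.1 A Limited Number of Auctions

#### 5.1.1 Design Details

Suppose at most $N$ queries arrive. Set $l^*=\lceil m^{-1}\log_2N\rceil$ and $\Lambda=CN^{1-1/m}$, with $C$ large. Give every possible bid weight $1/|\mathcal X|$. The distance between two sets is the current weight of their symmetric difference. Start a tree with root $\varnothing$ at level 0.

When a set $A=A_p$ arrives, proceed as follows.

1. Find the largest $l\le l^*$ such that some earlier set $A'$ of level at most $l$ is within distance $2^{1-l}$ of $A$. Give $A$ level $l+1$ and parent $A'$.
2. For each feature $f$, publish the noisy sum of $f\cdot(1_A-1_{A'})$, and add the parent's estimate.
3. Multiply the weights in $A\triangle A'$ by $1+1/\Lambda$.

#### 5.1.2 Analysis

**Theorem 3.** This procedure answers $N$ adaptive queries under $(\epsilon,\delta)$-privacy with error $\tilde O(N^{(m-1)/(2m)}/\epsilon)$.

*Proof.* We show by induction that the total weight stays at most 2. Suppose this holds before an update. Then the root qualifies with $l=0$, so a parent exists.

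By maximality, a set that receives level $l\le l^*$ is at distance more than $2^{1-l}$ from all earlier sets of that level. Weights only increase, so this separation persists. By F3, level $l$ has $O(2^{ml})$ sets. The edge lengths, each measured when the edge is created, therefore sum to at most
$$\sum_{l\le l^*}O(2^{ml})\,2^{2-l}+N2^{1-l^*}\le\Lambda .$$
Each update adds its edge length divided by $\Lambda$ to the total weight. So the total is still at most 2 after the update.

It follows that each bid lies in at most $2\Lambda\ln(2|\mathcal X|)$ of the differences. The load is $\tilde O(N^{1-1/m})$, and each answer adds at most $l^*+1$ noisy sums. Apply Lemma 1. ∎

### 5.2 An Unlimited Number of Auctions

#### 5.2.1 Design Details

We first publish synthetic weights $\hat D$ on $\mathcal X$ that have small relative error. We use them to choose representative sets $A_p$, which we measure by Theorem 3. Any other query is answered from a nearby representative, with the difference evaluated on $\hat D$.

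#### 5.2.2 Analysis

The following guarantee is essentially that of Ghazi et al. [15]. We include a short proof because the dependence on $\zeta$ determines our exponent. The privacy argument charges only the steps that touch a bid, as in [22].

**Lemma 4.** Let $D$ be the histogram of at most $n$ bids, let $\mathcal F$ be a family of $\mathrm{poly}(nq)$ subsets of $\mathcal X$, and let $0<\zeta\le1/2$. An $(\epsilon,\delta)$-private algorithm outputs weights $\hat D\ge0$ such that, with probability $1-\beta$,
$$|D(A)-\hat D(A)|\le O(\zeta)\hat D(A)+\tilde O(1/(\zeta\epsilon))\quad\text{for all }A\in\mathcal F .$$

*Proof.* Put $J=1+\ln|\mathcal X|$ and $B=\lceil2J/\zeta^2\rceil$. We run phases $i=0,\dots,H-1$ on public sets $X_i$, starting from $X_0=\mathcal X$.

In phase $i$, let $n_i=n/2^i$ and give each element of $X_i$ weight $w=n_i/|\mathcal X|$. Let $Y$ be the current set of elements of $X_i$ that have been updated fewer than $B$ times in this phase. Repeatedly select an option with probability proportional to $\exp(\eta\cdot\text{score})$. The option *stop* has score $\tau$. An option $(A,\sigma)\in\mathcal F\times\{\pm1\}$ has score
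$$(\sigma\zeta-\zeta^2)\,D(A\cap Y)-(e^{\sigma\zeta}-1)\,w(A\cap Y),$$
and it multiplies the weights on $A\cap Y$ by $e^{\sigma\zeta}$. On stopping, or after $\lceil nJ\rceil+1$ steps, set $\hat D=w$ on $Y$ and $X_{i+1}=X_i\setminus Y$. Elements of $X_H$ get weight zero.

Assume $\delta\le1/2$, and set
$$\lambda=\frac{2\ln(1/\delta)}\epsilon,\qquad a=\frac1{5\lambda\sqrt{BH}},\qquad\eta=\frac a{2\zeta}.$$
Then $1/\eta=\tilde O(1/\epsilon)$. By a union bound, we can choose $\tau=\tilde O(1/\epsilon)$, with $\tau\ge2$, so that with probability $1-\beta$ every selected score is within $\tau/2$ of the best.

*Accuracy.* Suppose $D(X_i)\le n_i$. The nonnegative potential $\sum_{X_i}(D\ln(D/w)-D+w)$ starts at most at $n_iJ$. An update lowers it by its score plus $\zeta^2D(A\cap Y)$, and that score is at least 1. So the phase ends by stopping, and $B\zeta^2D(X_{i+1})\le n_iJ$. This gives $D(X_{i+1})\le n_i/2$, and finally $D(X_H)=0$.

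At a stop, all scores are at most $2\tau$. The two signs then give
$$|D(A\cap Y)-w(A\cap Y)|=O\big(\zeta w(A\cap Y)+\tau/\zeta\big).$$
Summing over phases proves the error bound.

*Privacy.* Add or remove one bid $b$. For an option, let $I$ indicate that it updates $b$. The option's exponent changes by some $\xi$ with $|\xi|\le aI$. The log-likelihood ratio of the step is $\ell=\ln\mathbb Ee^\xi-\xi$. Using $e^y\le1+y+y^2$ for $|y|\le1$, and $5\lambda a\le1$, we obtain
$$\mathbb Ee^{-\lambda\xi-5\lambda^2a^2I}\le e^{-\lambda\mathbb E\xi-\lambda^2a^2\mathbb EI},\qquad(\mathbb Ee^\xi)^\lambda\le e^{\lambda\mathbb E\xi+\lambda a^2\mathbb EI}.$$
Since $\lambda\ge1$, it follows that $\mathbb Ee^{\lambda\ell-5\lambda^2a^2I}\le1$, conditionally on the past. Every transcript updates $b$ at most $BH$ times. Hence $\mathbb Ee^{\lambda\sum\ell}\le e^{1/5}$ and $\Pr[\sum\ell>\epsilon]\le\delta$. Replacing a bid is a removal followed by an addition, so rescaling $\epsilon$ and $\delta$ by constants completes the proof. ∎

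**Theorem 4.** For single-minded users, there is an $(\epsilon,\delta)$-jointly private mechanism with loss $\tilde O(L_3)$.

*Proof.* Theorems 1 and 3 with $N=\tilde O(T)$ give the first term of $L_3$, which is needed only for $T\le n$. Theorem 2 gives the second.

For the third, set $r=(\epsilon n)^{1/m}$ and $\zeta=\frac12\sqrt{r/(\epsilon n)}$. Apply Lemma 4 to $\mathcal X$ and all sets $(A_p\setminus A_{p'})\cap\{f>t\}$, where $f$ is a feature and $t\in[0,1]$. There are $\mathrm{poly}(nq)$ distinct such sets, by the VC bound. We may assume $\hat D(\mathcal X)=O(n)$, since otherwise the claimed loss exceeds $n$.

Choose a maximal family of sets $A_p$ whose pairwise symmetric differences have $\hat D$-weight more than $n/r$. By F3 it has $O(r^m)$ members. Theorem 3 measures them with error $\tilde O(r^{(m-1)/2}/\epsilon)$.

Every $A_p$ is within weight $n/r$ of a member. Since $f=\int_0^11_{\{f>t\}}\,dt$, evaluating the difference on $\hat D$ adds error
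$$O(\zeta n/r)+\tilde O(1/(\zeta\epsilon))=\tilde O\big(\sqrt{n/(r\epsilon)}\big).$$
Both errors are $\tilde O((\epsilon n)^{(m-1)/(2m)}/\epsilon)$, for all prices simultaneously. Privacy follows by composition, and Theorem 1 bounds the loss. ∎

## 6 Performance Limits

**Theorem 5.** There is a constant $\beta_0>0$, depending only on $m$, for which the following holds when $q\ge n$, $\delta\le1/n$ and $\beta\le\beta_0$. Every $(\epsilon,\delta)$-jointly private mechanism has loss $\Omega(L_1)$ for arbitrary valuations and $\Omega(L_3)$ for single-minded users. If $\delta=0$, its loss for arbitrary valuations is $\Omega(L_2)$.

This remains true if all supplies are known in advance, and if each auction is only required to succeed with probability $1-\beta_0$ on its own.

The rest of this section proves the theorem. Let $L$ be the loss and $g=\lfloor1/\epsilon\rfloor$. If $g$ users change their bids, the outcomes of everyone else are $(1,eg\delta)$-indistinguishable. This follows by changing one bid at a time.

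We first show that
$$L\ge g/4. \tag{5}$$
Offer $g$ instances of one type. Let $g$ users value one instance at $1/2$, and let $g$ others value it either all at 1 or all at 0. A successful allocation serves at most $2L$ of the former users in the first case, and at least $g-2L$ in the second. If $L<g/4$, privacy gives $1-\beta_0\le e\beta_0+eg\delta$. This is false for $\beta_0\le0.1$, since $g\delta\le0.1$.

Inequality (5) proves the theorem when $m=1$ or $\epsilon n=O(1)$. So assume that $m\ge2$ and that $\epsilon n$ exceeds a large constant.

### 6.1 The Tracing Attack

Our markets contain $n_0$ groups of $g$ identical *targets*. Group $i$ has a random hidden type $\omega_i$ that determines its bid. The types are independent and identically distributed given a random parameter $\theta$. All other bids, and the supplies of $N\le T$ auctions, are fixed.

Each bid is a list of alternative bundles with values. We may assume that each user receives a listed bundle or nothing, since trimming her allocation to its best listed bundle preserves welfare, feasibility and joint privacy. Quantities are measured in *units* of a fixed number of instances. Every bundle listed by a target contains exactly one unit of VM type $m$.

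**Lemma 5.** Suppose that each auction $t$ has prices $p_t\ge0$ with last coordinate at least $c$, an indicator $y_t^*(\omega)\in\{0,1\}$, and a test $\phi_t(\omega,\theta)\in[-1,1]$. Suppose the following hold for some $\kappa\ge c/n_0$, $0<\Delta\le1$ and $\Gamma>0$.

1. The gap $\langle p_t,K^t\rangle+\sum_ju_j(p_t)-\mathrm{OPT}(K^t)$ has expectation at most $Cg$.
2. If $\phi_t\ne0$, a target whose indicator of being served differs from $y_t^*$ has regret at least $\Delta$ at $p_t$.
3. We have $\mathbb E[\phi_ty_t^*]\ge c\kappa$. Given any $\theta$, we have $\mathbb E|\phi_t|\le C\kappa$ and $\mathbb E(\sum_ts_t\phi_t)^2\le C\kappa|s|^2$ for all $s\in\mathbb R^N$.
4. Every $[-1,1]$-valued function $f$ of $\omega_1,\dots,\omega_{n_0}$ satisfies $|\mathbb E[f\sum_i\phi_t(\omega_i,\theta)]|\le\Gamma$.

Then $L=\Omega\big(g\min\{n_0\kappa\Delta,\ n_0\kappa/\Gamma,\ \sqrt{\kappa N}\}\big)$.

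*Proof.* Write $\phi_{it}$ and $y_{it}^*$ for the values at group $i$. Let $y_{it}\in[0,g]$ count its served members, and let $\xi_t$ be the supply of type $m$ minus the amount allocated.

Call auction $t$ *good* if it succeeds and the gap in condition 1 is at most $Cg/\beta_0$. By Markov's inequality this has probability at least $1-2\beta_0$. Put $L'=L+Cg/\beta_0$. In a good auction, (1) gives
$$0\le\xi_t\le L'/c,\qquad\sum_i|\phi_{it}|\,|y_{it}-gy_{it}^*|\le L'/\Delta. \tag{6}$$
Let $B=L'/c+g$, which is $O(L)$ by (5). Let $\chi$ clip its argument to $[-B,B]$, and define
$$Z_i=\frac1N\sum_t\phi_{it}\,\chi(\xi_t+y_{it}).$$

The quantity $\xi_t+y_{it}$ is determined by the allocations *outside* group $i$. Let $Z_i'$ be the same statistic when the group's bid comes from a fresh type, while the test still uses $\omega_i$. Condition 3 gives $\mathbb E|Z_i'|\le B\sqrt{C\kappa/N}$. Privacy therefore implies
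$$\mathbb EZ_i\le eB\big(\sqrt{C\kappa/N}+g\delta\big). \tag{7}$$

In the other direction, write
$$\sum_i\phi_{it}\chi(\xi_t+y_{it})=\chi(\xi_t)\sum_i\phi_{it}+\sum_i\phi_{it}\big[\chi(\xi_t+y_{it})-\chi(\xi_t)\big].$$
By condition 4, the first term has expectation at least $-B\Gamma$. The bracket always lies in $[0,g]$, and it equals $y_{it}$ in a good auction. By (6), the second term is at least
$$g\sum_i\phi_{it}y_{it}^*-L'/\Delta-g\,1_{\text{not good}}\sum_i|\phi_{it}| .$$
Conditional independence and $n_0\kappa\ge c$ give $\mathbb E(\sum_i|\phi_{it}|)^2=O((n_0\kappa)^2)$. By Cauchy–Schwarz, the last term has expectation $O(\sqrt{\beta_0}\,gn_0\kappa)$.

Choose $\beta_0$ small, average over $t$, and compare with (7):
$$\tfrac c2\,gn_0\kappa\le L'/\Delta+B\Gamma+en_0B\big(\sqrt{C\kappa/N}+g\delta\big).$$
One of the four terms on the right is at least a quarter of the left side. The first three cases give the stated bounds. The fourth gives $B=\Omega(\kappa n)$, which implies the first. ∎

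### 6.2 Arbitrary Valuations

Let $G\le n$ be a positive integer, and let a unit be $G$ instances. Index $N=G^{m-1}$ auctions by $z\in\{1/G,2/G,\dots,1\}^{m-1}$. Define
$$k_z=(z,1),\qquad p_z=\frac{(2\cdot\mathbf 1-2z,\ 1+|z|^2)}{2m},\qquad w_z=\langle k_z,p_z\rangle\le\tfrac12,\qquad\Delta=\frac1{4mG^2}.$$
For $z'\ne z$, expansion gives
$$\langle k_z,p_{z'}\rangle=w_z+|z-z'|^2/(2m)\ge w_z+2\Delta .$$

Take $n_0=\lfloor n/(2g)\rfloor$. Draw each $\theta_z$ independently and uniformly from $[0,1]$. A type consists of independent bits $\omega_z$ with means $\theta_z$. It lists $k_z$ at value $w_z+\Delta$ whenever $\omega_z=1$. Add $gn_0$ fixed users who list every $k_z$ at value $w_z$. Remaining users bid zero. Auction $z$ has supply $gn_0k_z$.

Set $y_z^*=\omega_z$, $\phi_z=\omega_z-\theta_z$ and $\kappa=\Gamma=1$. Give $k_z$ to the targets with $\omega_z=1$, and exhaust the supply with fixed users. This makes the right side of (1) zero, so the gap in condition 1 is zero. At $p_z$, a target's utility is $\Delta$ for $k_z$ if it is listed, and at most $-\Delta$ for any other listed bundle. This gives condition 2. Condition 3 follows from independence and $\mathbb E[\phi_zy_z^*]=1/6$.

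For condition 4, let $\bar f(t)=\mathbb E[f\mid\theta_z=t]$. Differentiating the Bernoulli likelihood and integrating by parts gives
$$\mathbb E\Big[f\sum_i\phi_{iz}\Big]=\int_0^1t(1-t)\bar f'(t)\,dt=\int_0^1(2t-1)\bar f(t)\,dt\in[-1,1].$$

Lemma 5 yields $L=\Omega(\min\{n/G^2,\ G^{(m-1)/2}/\epsilon\})$. Taking
$$G=\big\lfloor\min\{T^{1/(m-1)},\ (\epsilon n)^{2/(m+3)}\}\big\rfloor$$
proves $L=\Omega(L_1)$.

**Pure privacy.** Use the same market with all $\theta_z=1/2$ and with
$$G=\big\lfloor\min\{T^{1/(m-1)},\ (\epsilon n)^{1/(m+1)}\}\big\rfloor .$$
By (5) we may assume $N\ge100$. Replace the group size by $g'=\lfloor N/(100\epsilon)\rfloor$, and suppose that $L\le c\min\{g',n\Delta\}$ for a small $c$.

Guess $\omega_{iz}=1$ exactly when $\xi_z+y_{iz}>g'/2$. In a successful auction, $0\le\xi_z\le2mL\le g'/4$. A wrong guess then requires at least $g'/4$ wrongly treated members of the group. So at most $4L/(\Delta g')\le n_0/20$ groups are guessed wrongly.

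With $\beta_0\le1/20$, some group has at most $N/10$ wrong bits in expectation. It therefore has at most $N/4$ wrong bits with probability at least $1/2$. If that group's bid came from a fresh type, this probability would be at most $e^{-N/8}$, by Hoeffding's inequality. Privacy gives $1/2\le e^{\epsilon g'-N/8}$, which is false. Hence $L=\Omega(\min\{g',n\Delta\})=\Omega(L_2)$.

### 6.3 Single-Minded Users

Let a unit be $q$ instances, and set
$$G=\Big\lfloor\min\{T,\ (\epsilon n)^{2m/(m+3)},\ \epsilon n\}^{1/m}\Big\rfloor,\qquad r=\frac1{4mG}.$$
Index $N=G^m$ auctions by $z\in\{1,\dots,G\}^m$, with prices $p_z=\frac1{4m}\mathbf 1+rz$.

A type is a pair $(v,k)$ with independent coordinates, and no parameter $\theta$ is needed. Here $v$ is uniform on $[0,1]$ and $k_m=1$. Each of $k_1,\dots,k_{m-1}$ has a fixed density $\varrho$ that is smooth on $\mathbb R$ and supported in $[0,1]$. The bid is $(v,k)$ with $k$ rounded to whole instances. Since $G\le\sqrt n$ and $n$ is large, rounding changes its price by at most $1/(2n)\le r/4$.

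Let $n'=\lfloor n/(2m)\rfloor$ and $n_0=\lfloor n'/(8mg)\rfloor=\Theta(\epsilon n)$. For each VM type, add $n'$ fixed users who want one unit of it, with values $1/n',2/n',\dots,1$. Remaining users bid zero. The supply in auction $z$ is the fixed users' demand at $p_z$ plus the targets' expected demand, rounded up to whole units.

*Condition 1.* Let $e_i$ be the targets' demand for type $i$ minus its rounded expectation. Then $|e_i|\le gn_0$ and $\mathbb Ee_i^2\le g^2n_0+1$. Serve the targets who demand at $p_z$, and then the highest fixed users who fit. There are at least $gn_0$ fixed users on each side of each price, so less than one unit of each type is left unsold. By (1), the gap is at most
$$\sum_i\big[(|e_i|+1)^2/n'+1\big],$$
which has expectation $O(g)$.

*Conditions 2 and 4.* On the set $\{1/2\le|x|\le1\}$, subtract from $1_{\{x>0\}}$ its $L^2$ projection onto polynomials of degree less than $m$. Extend the result by zero, and scale it to a function $\psi$ with $|\psi|\le1$. Then $\psi$ is orthogonal to those polynomials. Also $\int_{x>0}\psi>0$, because the step function is not a polynomial on this set. Define
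$$\phi_z=\psi\big((v-\langle k,p_z\rangle)/r\big),\qquad y_z^*=1_{\{v>\langle k,p_z\rangle\}} .$$
Condition 2 holds with $\Delta=r/4$. Since $\langle k,p_z\rangle\in[r,1-r]$, integrating over $v$ gives
$$\mathbb E\phi_z=0,\qquad\mathbb E|\phi_z|\le r,\qquad\mathbb E[\phi_zy_z^*]\ge cr .$$
We take $\kappa=r$. By Cauchy–Schwarz, condition 4 holds with $\Gamma=\sqrt{n_0r}$.

*Condition 3.* It remains to bound the covariance matrix. Let $\Psi(x)=\int\psi(y)\psi(y+x)\,dy$. This function is bounded, supported in $[-2,2]$, and orthogonal to polynomials of degree less than $m$. For $w=z-z'$,
$$\mathbb E[\phi_z\phi_{z'}]=r\,\mathbb E\,\Psi(\langle k,w\rangle).$$
Put $a=\max_{i<m}|w_i|$. The expectation vanishes unless $|w_m|\le(m-1)a+2$. So $O(1)$ vectors $w$ contribute with $a=0$, and $O(a^{m-1})$ contribute for each $a\ge1$.

For $a\ge1$, condition on all coordinates of $k$ except one, $k_i$, with $|w_i|=a$. For some constant $b$, the conditional expectation of $\Psi$ is
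$$\frac1a\int\Psi(x)\,\varrho\Big(\frac{x-b}{w_i}\Big)\,dx .$$
Subtracting the second factor's Taylor polynomial of degree $m-1$ in $x$ does not change the integral, and shows that this expression is $O(a^{-m-1})$. Each row of the covariance matrix therefore has absolute sum $O(r)(1+\sum_aa^{-2})=O(r)$. The matrix is symmetric, so its operator norm is $O(r)$, as required.

Lemma 5 now gives
$$L=\Omega\Big(g\min\big\{n_0/G^2,\ \sqrt{n_0/G},\ G^{(m-1)/2}\big\}\Big).$$
Our choice of $G$ ensures $G^{(m+3)/2}\le\epsilon n$ and $G^m\le\epsilon n$. So the minimum is $\Omega(G^{(m-1)/2})$, and $L=\Omega(L_3)$. This completes the proof of Theorem 5. ∎

## 7 Conclusion

We have determined, up to logarithmic factors, the welfare cost of protecting bids across any number of combinatorial auctions with a fixed number of VM types. The cost grows with the number of auctions only up to a point, after which one private catalog of prices serves every future supply.

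The results concern welfare rather than revenue, and the mechanisms are only approximately truthful. The lower bounds require finely divisible requests ($q\ge n$), and we have not optimized running time or the dependence on $m$. The optimal loss for single-minded users under pure privacy remains open.
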